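# Optimal Rates for Estimating Nonadditive Random Functions from Their Aggregate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately one of $K$ independent, bounded, nonadditive random functions can be estimated when only a known aggregate is observed and each function can be switched off by its own regressors. The $d$ regressors have rectangular support, and the observable densities have $s\ge2$ derivatives away from the point where all functions are off. Matzkin's kernel method has the rate $N^{-s/(2s+d)}$. We show that, for every smooth aggregator with positive partial derivatives, no estimator converges faster than $N^{-(2s+p)/(4s+2d+p)}$, where $p=1$ if the off point is a corner of the support and $p=2$ if it is interior. For sums with one regressor per function this is the exact minimax rate, unless $K=p=2$, when the one-dimensional rate obtains. When $p=2$ and there are enough functions, it is the exact rate for every such aggregator. We also construct a nonmonotone aggregator, admissible in Matzkin's model, for which her rate cannot be improved.

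**Keywords:** nonadditive random functions, aggregation, minimax rates, curse of dimensionality, deconvolution

## 1. Introduction

When an outcome is a sum of terms that depend on different regressors, one expects to estimate each term as accurately as if the others were absent. For conditional means, this is the dimensionality reduction principle of Stone (1985). Economic aggregates, however, are often sums of *random* terms. Each consumer or plant has its own shock, and one would like to know how its behavior depends on that shock.

Matzkin (2001, Section 4) showed that such individual functions can be recovered from the aggregate. In her model,

$$Y=r\big(n_1(W_1,\varepsilon_1),\dots,n_K(W_K,\varepsilon_K)\big),\tag{1.1}$$

where $r$ is known and the shocks are independent. Each $n_k$ becomes constant at a known value of $W_k$, so one component can be isolated by switching off all the others. Her estimator smooths over all $d$ regressors. With $s$ derivatives and a bandwidth that balances bias and variance, its rate is $N^{-s/(2s+d)}$, the same as if (1.1) had no structure.

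In this paper, we determine how much of this curse of dimensionality can be removed. We take the components to be bounded and the support of the regressors to be a rectangle. We impose smoothness, of order $s\ge2$, only on observable densities. The answer involves the rate

$$\rho_N=N^{-(2s+p)/(4s+2d+p)},\tag{1.2}$$

where $p=1$ if the off values form a corner of the support and $p=2$ if they form an interior point.

First, for every smooth $r$ with positive partial derivatives, no estimator of a component, or of the distribution of its shock, is faster than $\rho_N$. This can be so even when the other components are known. Since the exponent tends to zero as $K$ grows, Stone's principle fails for sums of random functions.

Second, the bound is sharp. For sums in which the $W_k$ have a common dimension $\bar d$, the minimax rate is the slower of $\rho_N$ and $N^{-s/(2s+\bar d)}$, with a possible logarithmic factor if the two coincide. When $p=2$ and $K$ is large enough, the minimax rate is $\rho_N$ for *every* smooth aggregator with positive partial derivatives. These rates are polynomially faster than the kernel rate.

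Third, we find two cases with no improvement. The kernel rate is optimal for a certain aggregator that equals the sum near the off point but is not globally monotone. And for smooth aggregators with positive partial derivatives, the kernel rate for the derivative with respect to the shock cannot be improved.

The closest earlier result that we know is that of Delaigle and Meister (2008), who obtain optimal rates for deconvolution when each observation has its own known error distribution. Our lower bound uses their principle that an observation counts only at the frequencies that its error transmits. In (1.1) the error distributions are unknown and the target varies with regressors. The number of useful observations must be deduced from the smoothness of the observables.

Linear random coefficient models are studied by Beran and Hall (1992), Holzmann and Meister (2020), and Gaillac and Gautier (2022), where smoothness is imposed on latent distributions. Lewbel and Pendakur (2017) study identification with generalized random coefficients. Khan and Tamer (2010) discuss slow rates under identification on thin sets. Our estimators borrow marginal integration from Linton and Nielsen (1995), the estimation of a noise characteristic function from Neumann (1997), mixed differences from Smolyak (1963), and augmented weighting from Robins, Rotnitzky and Zhao (1994). We know of no earlier minimax rate for model (1.1).

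Section 2 describes the model. Section 3 gives the lower bound, Section 4 the attainable rates, and Section 5 the result on derivatives. Section 6 summarizes. The theorems are proved in Appendix A, using standard tools collected in Appendix B.

## 2. The Model

We observe $N$ independent copies of $(Y,X)$ from (1.1), where $K\ge2$, $X=(W_1,\dots,W_K)$ and $W_k\in\mathbb R^{d_k}$. Let $d=\sum_kd_k$ and $\bar d=\max_kd_k$, and let $|\cdot|$ be the maximum norm. The off values are placed at zero. The support of $X$ is

$$\mathcal X=[0,1]^d\quad(p=1)\qquad\text{or}\qquad\mathcal X=[-1,1]^d\quad(p=2).$$

Fix an integer $s\ge2$, constants $c_0\in(0,1)$ and $M\ge1$, a number $e$, and nonzero points $\bar w_k$ in the support of $W_k$. Fix also $w^*\ne\bar w_1$. Both $w^*$ and $\bar w_1$ are interior to the support of $W_1$ and have norm greater than $c_0$.

**Assumption 1:** $\varepsilon_1,\dots,\varepsilon_K,X$ are mutually independent. Each $\varepsilon_k$ takes values in an open interval $E_k$, on which its distribution function is continuous and strictly increasing.

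**Assumption 2:** Each $n_k$ is continuous and bounded by $M$, with $n_k(0,t)=0$ and $n_k(\bar w_k,t)=t$. For $w\neq0$, $n_k(w,\cdot)$ is strictly increasing.

**Assumption 3:** $X$ has a density $\pi\ge1/M$ on $\mathcal X$. The $C^s$ norm of $\pi$ on $\mathcal X$, and that of the conditional density $f(y|x)$ on $\mathbb R\times\{x\in\mathcal X:|x|\ge c_0\}$, are at most $M$.

**Assumption 4:** $e\in E_1$, and the density of $n_1(w^*,\varepsilon_1)$ is at least $1/M$ within distance $1/M$ of $n_1(w^*,e)$.

These are uniform versions of Matzkin's conditions, without conditioning variables. Assumption 3 has to exclude a neighborhood of $x=0$, because $Y$ is constant at that point.

**Definition:** *The aggregator $r$ is regular if it belongs to $C^\infty(\mathbb R^K)$ and all its first partial derivatives are everywhere positive.*

Write $Z_k=n_k(W_k,\varepsilon_k)$ and $r_1(z)=r(z,0,\dots,0)$. Let $\mu_{k,w}$ be the distribution of $n_k(w,\varepsilon_k)$, and let $G_w$ be the distribution function of $\mu_{1,w}$. Matzkin's identification argument gives

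$$G_w(z)=F_{Y|X=(w,0,\dots,0)}(r_1(z)),\qquad F_{\varepsilon_1}=G_{\bar w_1},\qquad n_1(w^*,e)=G_{w^*}^{-1}(F_{\varepsilon_1}(e)).\tag{2.1}$$

Since the labels are arbitrary, we state results for the first component. Let

$$\mathcal R_N=\inf_{\hat\theta}\ \sup\ E|\hat\theta-\theta|,$$

where the supremum is over all models satisfying Assumptions 1–4. Statements about $\mathcal R_N$ hold both for $\theta=F_{\varepsilon_1}(e)$ and for $\theta=n_1(w^*,e)$. Positive constants $c,C$ may depend on $r$ and on the quantities fixed above, but not on $N$ or the model. Throughout, $N$ is large.

The assumptions do not say how quickly a component shrinks as it is switched off. The next lemma shows that the observable density settles this, and it explains the role of $p$.

**Lemma 1:** *Let $r$ be regular. For each $k$ there is a vector $a_k$, with $|a_k|\le C$, such that $Z=n_k(w,\varepsilon_k)$ satisfies, for all $w$,*

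$$EZ^2\le C|w|^p,\qquad|EZ-a_k'w|\le C|w|^p.$$

**Proof of Lemma 1:** Choose $i\ne k$, fix $w_i$ with $|w_i|=1$, and set the blocks other than $i$ and $k$ to zero. Let $\Phi_\pm(z)$ be the expectation of $\exp(\pm\lambda r)$ when the $k$th argument of $r$ is held at $z$. The second derivative of $\exp(\pm\lambda r)$ in that argument is

$$\big(\lambda^2(\partial_kr)^2\pm\lambda\,\partial_k^2r\big)\exp(\pm\lambda r).$$

Hence, for a large fixed $\lambda$, we have $c\le\Phi_\pm''\le C$ on $[-M,M]$ and $c\le\pm\Phi_\pm'(0)\le C$. Define

$$\Lambda_\pm(w)=\frac{E\Phi_\pm(Z)-\Phi_\pm(0)}{|\Phi_\pm'(0)|}.$$

By Taylor's theorem, $cEZ^2\le\Lambda_\pm(w)\mp EZ\le CEZ^2$.

Now $E\Phi_\pm(Z)=E[\exp(\pm\lambda Y)|X=x]$ at a point with $|x|=1$. By Assumption 3, $\Lambda_\pm$ have two bounded derivatives. Their sum is at least $2cEZ^2\ge0$ and vanishes at $w=0$. It is therefore $O(|w|)$, and it is $O(|w|^2)$ when zero is interior, since its gradient then vanishes at zero. This proves the first bound. The second follows with $a_k=\nabla\Lambda_+(0)$. ∎

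## 3. A Lower Bound

Consider a feature of width $b$ in the distribution of $Z_1$. It is blurred once another component has a standard deviation much larger than $b$. Lemma 1 guarantees that this does not happen while $|W_k|\lesssim b^{2/p}$ for all $k\geq2$, and there are models in which it happens everywhere else. Narrow features are thus visible only on a thin set, however the data are pooled.

**Theorem 1:** *Let $r$ be regular and $M$ sufficiently large. Then*

$$\mathcal R_N\ge c\max\{N^{-s/(2s+d_1)},\ \rho_N\}.$$

*The bound holds already over a subclass in which $X$ is uniform and $n_k$ and $F_{\varepsilon_k}$ are fixed and known for all $k\ge2$.*

## 4. Attainable Rates

### 4.1. Sums

**Theorem 2:** *Let $r(z)=z_1+\dots+z_K$. If $s/(2s+\bar d)\ne(2s+p)/(4s+2d+p)$, then*

$$\mathcal R_N\le C\max\{N^{-s/(2s+\bar d)},\ \rho_N\}.$$

*If the two exponents are equal, the bound holds with an additional factor $\log N$.*

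Apart from ties, Theorems 1 and 2 give the exact rate whenever $d_1=\bar d$ or $\rho_N$ is the slower term. Products of positive components that are bounded away from zero reduce to sums by taking logarithms.

The estimator uses the factorization of the conditional characteristic function across blocks. At frequencies of order $1/b$, it averages the other regressors over a window of width of order $b^{2/p}$. It corrects for the noise so admitted using observations at which *all* components are nearly off. Assumption 3 does not cover those observations. But Lemma 1 shows that their characteristic function is close to one, so it is safe to divide by it.

**Corollary:** *Let $r$ be the sum, let each $W_k$ be scalar, and let $M$ be sufficiently large. Then*

$$\mathcal R_N\asymp\begin{cases}N^{-(2s+1)/(4s+2K+1)}&\text{if }p=1,\\ N^{-s/(2s+1)}&\text{if }p=2,\ K=2,\\ N^{-(s+1)/(2s+K+1)}&\text{if }p=2,\ K\ge3.\end{cases}$$

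Indeed, $\rho_N$ is the slower term exactly when $2s(K-1)>p(s+1)$, and equality never occurs. For $s=2$, the exponents of $1/N$ are as follows.

| $K$ | Kernel method | Optimal, corner | Optimal, interior | Additive regression |
|---|---|---|---|---|
| 2 | 1/3 | 5/13 | 2/5 | 2/5 |
| 3 | 2/7 | 1/3 | 3/8 | 2/5 |
| 5 | 2/9 | 5/19 | 3/10 | 2/5 |
| 10 | 1/7 | 5/29 | 1/5 | 2/5 |

### 4.2. Regular aggregators

For other aggregators the characteristic function does not factor. Lemma 1 still implies that mixed differences across blocks are small, and this can be enough.

**Theorem 3:** *Let $r$ be regular, $p=2$, $2(d-1)>(s+1)\bar d$, and $M$ sufficiently large. Then*

$$\mathcal R_N\asymp N^{-(s+1)/(2s+d+1)}.$$

With scalar regressors and $s=2$, the condition is $K\ge3$. The estimator uses $r$ only through $r_1$ and a bound on $|Y|$.

### 4.3. An aggregator that allows no improvement

Matzkin requires $r$ to be increasing in each argument only at the off point. In that generality, her rate is optimal.

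**Theorem 4:** *For every $K\ge2$ there is an $r\in C^\infty(\mathbb R^K)$ that equals $z_1+\dots+z_K$ near the origin and on the coordinate axes, and such that, for $e>1$, either value of $p$, and $M$ sufficiently large,*

$$\mathcal R_N\asymp N^{-s/(2s+d)}.$$

In this example a large value of one component overrides the earlier ones. A component can then switch on abruptly without changing the distribution of $Y$.

## 5. Derivatives

For the derivative with respect to the shock, the kernel estimator in Matzkin (2001, Theorem 5, specification (5.I)) has standard deviation of order $(Nh^{d+1})^{-1/2}$ at bandwidth $h$. Balancing this with a bias of order $h^s$ gives $N^{-s/(2s+d+1)}$. The structure of (1.1) does not improve on this rate.

**Theorem 5:** *Let $r$ be regular and $M$ sufficiently large. For either value of $p$, the minimax absolute error for $\partial n_1(w^*,e)/\partial e$ is at least $cN^{-s/(2s+d+1)}$. This holds already over a subclass in which $X$ is uniform and the other components are fixed and known.*

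## 6. Summary

We have obtained minimax rates for recovering a random function from an aggregate. For sums, and for the regular aggregators of Theorem 3, the kernel rate can be improved polynomially. The optimal exponent nevertheless tends to zero with the number of components.

Some cases remain open. For sums, our bounds differ by $\log N$ when the two exponents tie. They also differ when $d_1<\bar d$ and $N^{-s/(2s+\bar d)}$ is the slower term. For regular aggregators outside Theorems 2 and 3, we have only the lower bound. Our estimators take $s$ and $M$ as given.

## Appendix A

In the lower bounds we specify only the distributions $\mu_{k,w}$. They will be uniformly bounded in support, weakly continuous in $w$, equal to $\delta_0$ at $w=0$, and otherwise atomless with interval support. Any such family satisfies Assumptions 1 and 2: take $\varepsilon_k\sim\mu_{k,\bar w_k}$, and let $n_k(w,t)$ be the $F_{\varepsilon_k}(t)$-quantile of $\mu_{k,w}$.

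In these constructions $X$ is uniform. The variable $\xi$ has an even $C^\infty$ density that is positive exactly on $(-1,1)$. The function $\chi$ is smooth, with $0\le\chi\le1$, $\chi(0)=1$, and $\chi(w)=0$ for $|w|\ge1$.

### Proof of Theorems 1 and 5

*The two models.* Let $q\in\{p,2\}$ and $\varsigma(w)=c_2(\sum_iw_i^q)^{1/2}$, with $c_2$ small. In both models, for $k\ge2$, $\mu_{k,w}$ is the distribution of $\varsigma(w)\xi$.

Let $\gamma$ be smooth, with $0\le\gamma\le1$, vanishing only at zero and equal to one for $|w|\ge c_0$. In model 0, $\mu_{1,w}$ is the distribution of $\gamma(w)(e+3\xi)$. Let $g$ be the density of $e+3\xi$.

Choose $\beta\in C_c^\infty(-1,1)$ with $\beta^{(d-1)}(0)=\beta^{(d)}(0)=1$. Model 1 adds

$$h^s\,\chi\Big(\frac{w-\bar w_1}h\Big)\,\beta^{(d)}\Big(\frac{z-e}b\Big),\qquad h\le b^{2/q}\le1,$$

to the density of $\mu_{1,w}$. For small $h$, the result is a density with the same support, and $\mu_{1,w^*}$ is unchanged. Assumption 4 holds in both models.

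Write $z_{-1}=(z_2,\dots,z_K)$, and let $\iota(\cdot,z_{-1})$ be the inverse of $r(\cdot,z_{-1})$. The conditional densities of $Y$ satisfy

$$f_1-f_0=h^s\chi\Big(\frac{w_1-\bar w_1}h\Big)D,\qquad D(y,w_{-1})=E\Big[\beta^{(d)}\Big(\frac{\iota(y,Z_{-1})-e}b\Big)\,\partial_y\iota(y,Z_{-1})\Big].$$

The expectation is taken given $W_{-1}=w_{-1}$, and the integrand is extended by zero outside the domain of $\iota$.

*Smoothness.* For smooth $\varphi$, the derivatives of order $j$ of $v\mapsto E\varphi(\varsigma(v)\xi)$ are bounded by

$$C_j\max_{i\le2j}\ \sup_{|z|\le\varsigma(v)}|\varphi^{(i)}(z)|,\tag{A.1}$$

uniformly in $v$ (with $v\ge0$ if $q=1$).

To see this, note that by symmetry we may take $\varphi$ even. Following Whitney (1943), write $\varphi(z)=\varphi_0(z^2)$. Then $\varphi_0'(z^2)=\frac12\int_0^1\varphi''(\tau z)\,d\tau$, which is again even in $z$. Iterating bounds $\varphi_0^{(j)}$ by $\sup|\varphi^{(2j)}|$. This proves (A.1) for $q=1$, and for $q=2$ and $|v|\le1$. For $q=2$ and $|v|\ge1$, all derivatives of $\varsigma$ of positive order are bounded, and we differentiate directly.

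At any $x$ with $|x|\ge c_0$, some component in model 0 has a smooth density that varies smoothly with its regressors. Change variables from that component to $y$, and apply (A.1) to the remaining blocks $k\geq 2$, one at a time. Since $\gamma$ is smooth, this shows that $f_0$ satisfies Assumption 3 for large $M$.

Each derivative in $(y,z_{-1})$ of the integrand of $D$ costs a factor $C/b$. Since $\varsigma(w)=b\,\varsigma(w/b^{2/q})$, (A.1) shows that each derivative of $D$ in $w_{-1}$ costs $Cb^{-2/q}\le C/h$. A derivative in $y$ costs $C/b\le C/h$. Hence $f_1-f_0$ has bounded $C^s$ norm, and model 1 also satisfies Assumption 3.

*Distance.* Let $\sigma=\max_{k\ge2}\varsigma(w_k)$, attained at $k$. The derivative $\partial\iota/\partial z_k=-\partial_kr/\partial_1r$ is bounded away from zero on the relevant compact set. We may therefore integrate by parts $d$ times in $z_k$. Each step gains a factor $b$ from $\beta$ and loses at most $C/\sigma$ from the density of $Z_k$. Thus

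$$|D|\le C\min\{1,(b/\sigma)^d\}.$$

Also, $D=0$ unless $|y-r_1(e)|\le C(b+\sigma)$. Therefore

$$\int D^2\,dy\le Cb\,(1+\sigma/b)^{1-2d}.$$

If $c_2$ is small and $D(y,w_{-1})\ne0$, then $\iota(y,z_{-1})$ is within 2 of $e$ for every possible $z_{-1}$. Hence $f_0\ge c$ wherever $f_1\ne f_0$.

Substitute $w_{-1}=b^{2/q}v$, so that $\sigma/b\ge c|v|^{q/2}$. The integral over $v$ converges, because $(2d-1)q/2>d-d_1$. The chi-squared divergence for one observation, and hence the squared Hellinger distance, is at most

$$Ch^{2s+d_1}\,b^{1+2(d-d_1)/q}.\tag{A.2}$$

*Separation.* The values of $F_{\varepsilon_1}(e)$ differ by $h^sb$. By (2.1), those of $n_1(w^*,e)$ differ by the same order. Each of the following choices makes (A.2) of order $1/N$, so that Lemma B.1 applies.

- Take $q=p$, $b=1$ and $h=N^{-1/(2s+d_1)}$. The separation is of order $N^{-s/(2s+d_1)}$.
- Take $q=p$, $b=h^{p/2}$ and $h=N^{-1/(2s+d+p/2)}$. The separation is of order $\rho_N$. This completes the proof of Theorem 1.
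- Take $q=2$ and $b=h=N^{-1/(2s+d+1)}$. The derivative $\partial n_1(w^*,e)/\partial e=f_{\varepsilon_1}(e)/g(n_1(w^*,e))$ equals 1 in model 0. In model 1 it equals $(g(e)+h^s)/(g(e)+O(h^{s+1}))$. The separation is of order $h^s$, which proves Theorem 5. ∎

### Preliminaries for the upper bounds

Choose $\bar M>\sup_{|z|\le M}|r(z)|$. By (2.1) and Lemma B.3, it suffices to bound the root mean squared error (RMSE) for $F_{Y|X=x^\circ}(y^\circ)$, uniformly over $|y^\circ|\le\bar M$. Here $x^\circ=(u,0,\dots,0)$ and $u\in\{\bar w_1,w^*\}$.

Split the sample into four nearly equal parts. The first gives the preliminary estimators of Lemma B.2, whose error is $\zeta$. We condition on that part. By (B.1), since $2s>s+1$, any term $\zeta^2(\log N)^C$ contributes $o(\rho_N)$ to the unconditional RMSE.

Let $L$ be a polynomial of degree at most $s-1$ on $[0,1]$, zero elsewhere, with integral one and vanishing moments of orders $1,\dots,s-1$. Let $L_{h_1,\dots,h_K}$ be the product kernel with bandwidth $h_k$ in every coordinate of block $k$.

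For dyadic $b\le1$ and a small constant $c_1$, put

$$H=H_b=c_1b^{2/p},\qquad T_b=NbH^{2s+d}.$$

Let $b_N$ be the smallest dyadic $b$ with $T_b\ge1$. Then $T_{b_N}\asymp1$ and $b_NH_{b_N}^s\asymp\rho_N$.

Let $\kappa$ be an even Schwartz function whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Put $\kappa_b=\kappa(\cdot/b)/b$. With $I=1_{[-\bar M,y^\circ]}$, define

$$\psi_1=I*\kappa_1,\qquad\psi_b=I*(\kappa_b-\kappa_{2b})\quad(b_N\le b<1),\qquad\psi_*=I-I*\kappa_{b_N}.$$

These functions sum to $I$. The spectrum of $\psi_b$ lies in $|t|\le2/b$.

For $b<1$, the spectrum also lies in $|t|\ge1/(2b)$. In that case $\psi_b$ is a difference of two translates of $\psi(\cdot/b)$, for a fixed Schwartz function $\psi$ that has Schwartz antiderivatives of all orders. Consequently,

$$\|\psi_b\|_2^2\le Cb,\qquad\|\psi_b^{(i)}\|_1\le C_ib^{1-i},\qquad\|\psi_*\|_1+\|\psi_*\|_2^2\le Cb_N.\tag{A.3}$$

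The middle bound holds for all $i\geq0$. When $b<1$ it also holds for negative $i$, which denote antiderivatives.

Put $\theta_b(x)=E[\psi_b(Y)|X=x]$, and define $\theta_*$ likewise. Near $x^\circ$, their $C^s$ norms are at most $Cb$ and $Cb_N$. Our target is $\theta_*(x^\circ)+\sum_b\theta_b(x^\circ)$.

Estimate $\theta_*(x^\circ)$ by (B.3), with the kernel $L_{H,\dots,H}(\cdot-x^\circ)$ and $H=H_{b_N}$. The RMSE is at most

$$C\{b_NH^s+(b_N/NH^d)^{1/2}+\zeta^2\}\le C(\rho_N+\zeta^2).$$

It remains to estimate each $\theta_b(x^\circ)$.

### Proof of Theorem 2

Fix $b$, and put

$$h=H\big/\lceil T_b^{1/(2s+\bar d)}\rceil,\qquad\sigma=(Nh^{\bar d}H^{d-\bar d})^{-1/2}.$$

Then

$$bh^s+b^{1/2}\sigma\le CbH^sT_b^{-s/(2s+\bar d)}.\tag{A.4}$$

*Step 1: an identity.* Let $\phi(t|x)=E[\exp(itY)|X=x]=\prod_k\phi_k(t|w_k)$. Define

$$A(t)=\int L_{h,H,\dots,H}(x-x^\circ)\,\phi(t|x)\,dx,\qquad B(t)=\int L_{H,\dots,H}(x)\,\phi(t|x)\,dx.$$

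For $j\ge2$, define $B_j$ as $B$, but with bandwidth $h$ in block $j$.

By Lemma 1, for $x\in[0,H]^d$ and $|t|\le2/b$,

$$|\phi(t|x)-1|\le C(|t|H+t^2H^p)\le Cc_1.$$

Choose $c_1$ so small that $\phi(t|x)$, $B$ and the $B_j$ all lie in the disc $\mathbb D=\{|z-1|\le1/2\}$. Put $R=\prod_{j\ge2}(B_j/B)$. All the integrals factor across blocks, so

$$A(t)R(t)=\int L_{h,\dots,h}(x-x^\circ)\,\phi(t|x)\,dx.$$

Write $\psi_b(y)=\int\exp(ity)\check\psi_b(t)\,dt$. By Taylor's theorem applied to $\theta_b$,

$$\Big|\int\check\psi_bAR\,dt-\theta_b(x^\circ)\Big|\le Cbh^s.\tag{A.5}$$

*Step 2: a preliminary estimator near the origin.* Fix $|t|\le2/b$ and omit it from the notation. We have no smoothness for $\phi$ on $[0,H]^d$, so we use its product form instead.

Partition $[0,H]^d$ into cubes of side $h$. Let $\Pi$ be the $L^2$ projection onto functions that are, on each cube, polynomials of degree at most $2s$ in each coordinate. Then $\Pi$ is bounded on $L^\infty$ by a fixed constant, and it is a tensor product of projections $\Pi_k$ on the blocks.

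Let $\bar\phi_k(w_k)$ be the average of $\Pi\phi$ over the other blocks, and let $\bar\phi\in\mathbb D$ be its overall average. Since $\Pi\phi=\prod_k\Pi_k\phi_k$,

$$\Pi\phi(x)=\bar\phi^{\,1-K}\prod_k\bar\phi_k(w_k).\tag{A.6}$$

Each of $\bar\phi$ and $\bar\phi_k(w_k)$ has the form $\int\mathcal K\phi$. Here $\mathcal K$ is supported on a box $Q$ of volume $|Q|\geq h^{\bar d}H^{d-\bar d}$, and $|\mathcal K|\le C/|Q|$.

Estimate these quantities from the second part of the sample by (B.2), with $\Psi(y)=\exp(ity)$ and $\tilde\theta=0$. Project the estimates of $\bar\phi_k$ onto a fixed disc that contains the true values, and that of $\bar\phi$ onto $\mathbb D$. Substitution in (A.6) gives a bounded estimator $\tilde\phi$ of $\Pi\phi$. Its RMSE is at most $C(\sigma+\zeta)$ at each point.

*Step 3: the correction factor.* Estimate $B$ and each $B_j$ from the third part by (B.2), now with $\tilde\theta=\tilde\phi$. If $\mathcal K$ denotes the relevant kernel, the variance is $O(\sigma^2)$ and the conditional bias is

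$$\int\mathcal K\,(\pi/\tilde\pi-1)(\phi-\Pi\phi)+\int\mathcal K\,(\pi/\tilde\pi-1)(\Pi\phi-\tilde\phi).$$

The function $\pi/\tilde\pi-1$ has bounded $C^s$ norm. On each cube it is within $Ch^s$ of a polynomial of degree $s-1$. The product of that polynomial and $\mathcal K$ lies in the range of $\Pi$, so it is orthogonal to $\phi-\Pi\phi$. Hence the first integral is $O(h^s)$. The second has root mean square $O(\zeta(\sigma+\zeta))$.

Project the estimates onto $\mathbb D$ and substitute them in the definition of $R$. We obtain a bounded $\hat R$ such that

$$\{E|\hat R(t)-R(t)|^2\}^{1/2}\le C(\sigma+h^s+\zeta^2),\qquad|t|\le2/b.\tag{A.7}$$

*Step 4: the estimator.* Let $\Psi(y)=\int\exp(ity)\check\psi_b(t)\hat R(t)\,dt$. By Plancherel's theorem, $\|\Psi\|_2^2\le Cb$. Apply (B.3) to the fourth part, with this $\Psi$ and the kernel that defines $A$. This estimates $\int\check\psi_bA\hat R$ with RMSE at most $C(b^{1/2}\sigma+\zeta^2)$. We take the real part as the estimator of $\theta_b(x^\circ)$.

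By (A.3) and the location of the spectrum, $\int|\check\psi_b|\le C$. Near $x^\circ$, the density $f(\cdot|x)$ has bounded support and a bounded derivative, so $|A(t)|\le C\min\{1,1/|t|\}$. Hence $\int|\check\psi_bA|\le Cb$.

By (A.7) and Minkowski's inequality, replacing $\hat R$ with $R$ costs at most $Cb(\sigma+h^s+\zeta^2)$. Together with (A.4) and (A.5), this bounds the RMSE for $\theta_b(x^\circ)$ by

$$CbH_b^sT_b^{-s/(2s+\bar d)}+C\zeta^2.$$

The first term is a geometric sequence in the dyadic variable $b$, with a ratio that does not depend on $N$. It is of order $N^{-s/(2s+\bar d)}$ at $b=1$, and of order $\rho_N$ at $b=b_N$. If these orders differ, the sum over $b$ is of the order of the larger. Otherwise the sum has $O(\log N)$ equal terms. ∎

### Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound, fix $b$. Now $H=c_1b$.

Let $V_{k,h}$ be the signed measure obtained by integrating $\mu_{k,w}$ against the kernel of bandwidth $h$ at the $k$th block of $x^\circ$. It has bounded total variation and is supported in $[-M,M]$. Put

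$$U_{k,0}=V_{k,H},\qquad U_{k,j}=V_{k,2^{-j}H}-V_{k,2^{1-j}H}\quad(j\ge1).$$

For nonnegative integers $m=(m_1,\dots,m_K)$, with sum $\ell(m)$, define

$$\Delta_m=\int\psi_b(r(z))\,U_{1,m_1}(dz_1)\cdots U_{K,m_K}(dz_K).$$

We claim that

$$|\Delta_m|\le Cb^{s+1}4^{-\ell(m)}.\tag{A.8}$$

For $k\ge2$, Lemma 1 and the vanishing first moment of $L$ give $\int z\,dV_{k,h}=O(h^2)$ and $\int z^2\,d|V_{k,h}|=O(h^2)$. Thus, for $j\ge1$,

$$\Big|\int\varphi\,dU_{k,j}\Big|\le C4^{-j}b^2\sup_{[-M,M]}(|\varphi'|+|\varphi''|).\tag{A.9}$$

Next we show that, for derivatives $\partial^\alpha$ in $z_{-1}$ of total order $a\le2K$, uniformly over $|z_{-1}|\le M$,

$$\Big|\partial^\alpha\int\psi_b(r(z))\,U_{1,j}(dz_1)\Big|\le C2^{-sj}b^{s+1-a}.\tag{A.10}$$

The differentiated integrand is a sum of smooth multiples of $\psi_b^{(i)}(r(z))$ with $i\le a$. Change variables from $z_1$ to $y=r(z)$. The density of $\mu_{1,w}$ is $f(r_1(z_1)|w,0,\dots,0)\,r_1'(z_1)$. For $w$ near $u$, it has bounded $C^s$ norm in $(z_1,w)$.

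- If $j\ge1$, the density of $U_{1,j}$ is therefore $O((2^{-j}b)^s)$, and (A.10) follows from (A.3).
- If $j=0$, the density is compactly supported and has bounded $C^s$ norm. For $b<1$, integrate by parts $s$ times and use (A.3). For $b=1$, the bound is immediate.

Apply (A.9) to each $k\ge2$ with $m_k\ge1$, and then (A.10). Each factor $b^2$ pays for two derivatives. Since $s\ge2$, (A.8) follows.

The series $\sum_m\Delta_m$ converges absolutely. Its sums over cubes of indices telescope to kernel averages of $\theta_b$, so its value is $\theta_b(x^\circ)$.

Each $\Delta_m$ is a signed sum of at most $2^K$ kernel averages of $\theta_b$, over boxes of volume at least $H^d2^{-\bar d\ell(m)}$. By (B.3), it can be estimated with RMSE at most

$$Cb^{s+1}T_b^{-1/2}2^{\bar d\ell(m)/2}+C\zeta^2.$$

Add these estimators over all $m$ with $2^{(4+\bar d)\ell(m)}\le T_b$, and bound the omitted terms by (A.8). The RMSE for $\theta_b(x^\circ)$ is at most

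$$Cb^{s+1}T_b^{-2/(4+\bar d)}(1+\log T_b)^K+C\zeta^2(\log N)^K.$$

Here $T_b\asymp(b/b_N)^{2s+d+1}$. The hypothesis $2(d-1)>(s+1)\bar d$ is equivalent to $2(2s+d+1)/(4+\bar d)>s+1$. The first terms therefore sum over $b$ to $O(b_N^{s+1})=O(\rho_N)$. ∎

### Proof of Theorem 4

Let $\varrho:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Define

$$r^{(1)}=z_1,\qquad r^{(k)}=z_k+\varrho(z_k)\,r^{(k-1)},\qquad r=r^{(K)}.$$

This function equals the sum near the origin and on the axes. Put $h=N^{-1/(2s+d)}$. The upper bound follows from (B.3), with $\Psi=I$ and the kernel $L_{h,\dots,h}(\cdot-x^\circ)$, and from Lemma B.3.

For the lower bound, let $g$ and $g_0$ be $C^\infty$ densities that are positive exactly on $(1,e+1)$ and $(-1,e+1)$, respectively. Let $\nu_{\eta,w}$ be the distribution of $\eta\sum_iw_i\xi_i$, where the $\xi_i$ are independent copies of $\xi$. With $\|\cdot\|$ the Euclidean norm, model 0 has, for every $k$,

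$$\mu_{k,w}=(1-\eta\|w\|^2)\big\{\chi(w/h)\,\nu_{\eta,w}+(1-\chi(w/h))\,g\big\}+\eta\|w\|^2g_0.$$

Model 1 adds $h^s\chi((w-\bar w_1)/h)\,\beta'(z)$ to the density of $\mu_{1,w}$, where $\beta\in C_c^\infty(1,e+1)$ and $\beta(e)=1$. For small $\eta>0$, both models satisfy Assumptions 1, 2 and 4.

Consider first $\eta=0$. Each $Z_k$ is then zero or greater than one, and $Y$ is the last nonzero $Z_k$. For $|x|\ge c_0$ at least one $Z_k$ is nonzero, so

$$f_0(y|x)=g(y),\qquad f_1(y|x)=g(y)+h^s\beta'(y)\,\chi\Big(\frac{w_1-\bar w_1}h\Big)\prod_{k\ge2}\chi\Big(\frac{w_k}h\Big).$$

The models agree for $|x|<c_0$. These densities have bounded $C^s$ norms, and the squared Hellinger distance is $O(h^{2s+d})=O(1/N)$. The two values of each target differ by at least $ch^s$.

We now show that these properties persist for a small $\eta>0$, which may depend on $N$. Expand the product of the $\mu_{k,w_k}$. The coefficients are smooth in $(x,\eta)$. In each term, some arguments of $r$ have distribution $\nu_{\eta,w_k}$, while the others, which we call active, have fixed $C_c^\infty$ densities, possibly signed. The term with no active argument vanishes for $|x|\ge c_0$.

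When the inactive arguments are zero, the gradient of $r$ in the active arguments never vanishes. To see this, let $k$ be the last active index. Then $\partial_kr=1+\varrho'(z_k)r^{(k-1)}$. If this is zero, then $\varrho(z_k)>0$ and $r^{(k-1)}\ne0$. So there is an earlier active index, and the claim follows by induction.

By compactness, the gradient remains nonzero for small $\eta$. A partition of unity and a change of variables then show that each term has a density that is smooth in $(y,x,\eta)$. Hence, as $\eta\to0$, both conditional densities converge in $C^s$ on $\mathbb R\times\{|x|\ge c_0\}$. The Hellinger distance and the targets converge as well. Lemma B.1 completes the proof. ∎

## Appendix B

The following tools are standard. We state them in the form used above.

**Lemma B.1** (Tsybakov 2009, Theorem 2.2): *If the distributions of one observation under two models have squared Hellinger distance at most $C/N$, then every estimator has expected absolute error at least $c|\theta_1-\theta_0|$ under one of them.*

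**Lemma B.2:** *Let $Q_0=x^\circ+[0,c_1]^d$, with $c_1$ small.*

*(i) There are estimators $\tilde\pi\ge1/M$, with $C^s$ norm at most $M$, and $\tilde f\in[0,M]$, such that*

$$\zeta=\sup_{\mathcal X}|\tilde\pi-\pi|+\sup_{[-\bar M,\bar M]\times Q_0}|\tilde f-f|$$

*is bounded and satisfies*

$$E\zeta^4\le C(\log N/N)^{4s/(2s+d+1)}.\tag{B.1}$$

*(ii) Let $\mathcal K$ be supported on a box $Q\subset\mathcal X$, with $|\mathcal K|\le C/|Q|$. Let $\theta(x)=E[\Psi(Y)|X=x]$, and suppose that $E[|\Psi(Y)|^2|X=x]+|\tilde\theta(x)|^2\le v$ on $Q$. Treat $\Psi$, $\tilde\theta$ and $\tilde\pi$ as fixed. On an independent sample of size $n\asymp N$, define*

$$\hat S=\int\mathcal K\tilde\theta+\frac1n\sum_i\frac{\mathcal K(X_i)}{\tilde\pi(X_i)}\{\Psi(Y_i)-\tilde\theta(X_i)\}.\tag{B.2}$$

*As an estimator of $\int\mathcal K\theta$, it has bias $\int\mathcal K(\pi/\tilde\pi-1)(\theta-\tilde\theta)$ and variance at most $Cv/(N|Q|)$.*

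*(iii) If $Q\subset Q_0$, $\|\Psi\|_2^2\le Cb\le C$, and $\tilde\theta(x)=\int_{-\bar M}^{\bar M}\Psi(y)\tilde f(y|x)\,dy$, then*

$$\Big\{E\Big|\hat S-\int\mathcal K\theta\Big|^2\Big\}^{1/2}\le C\Big(\frac b{N|Q|}\Big)^{1/2}+C\zeta^2.\tag{B.3}$$

**Proof:** For (i), estimate $\pi$ and $\pi f$ with Lipschitz kernels of order $s$ that point into the domain. Use the bandwidth $\lambda=(\log N/N)^{1/(2s+d+1)}$. The biases are $O(\lambda^s)$. Bernstein's inequality and a union bound over a grid of polynomial size give the same order for the $L^4$ norm of the uniform stochastic error.

Replace the estimator of $\pi$ by an element of the class in Assumption 3 whose uniform distance from it is within $1/N$ of the minimum. Divide the estimator of $\pi f$ by this element, and truncate the ratio to $[0,M]$.

Part (ii) follows by computing the mean and second moment of a summand. For (iii), the Cauchy–Schwarz inequality gives $v\le Cb$ and $|\theta-\tilde\theta|\le C\zeta$, while $|\pi/\tilde\pi-1|\le M\zeta$. ∎

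The last lemma uses rearrangement, as in Chernozhukov, Fernández-Val and Galichon (2010).

**Lemma B.3:** *Suppose that $G_{\bar w_1}(z)$ and $G_{w^*}(z)$ can be estimated with RMSE at most $\delta\ge1/N$, uniformly over $|z|\le M$. Then $\mathcal R_N\le C\delta$.*

**Proof:** The claim for $\tau=F_{\varepsilon_1}(e)=G_{\bar w_1}(e)$ is immediate. Put $z^*=n_1(w^*,e)$ and $z_i=-M+i/N$ for $1\le i\le2MN$. Define

$$\hat z=-M+N^{-1}\#\{i:\hat G_{w^*}(z_i)<\hat\tau\}.$$

By Assumption 4 and monotonicity, $|G_{w^*}(z)-\tau|\ge c|z-z^*|$ on $[-M,M]$. By Chebyshev's inequality, the indicators of $\hat G_{w^*}(z_i)<\hat\tau$ and of $z_i<z^*$ differ with probability at most $\min\{1,C\delta^2/(z_i-z^*)^2\}$. Summing over $i$ gives $E|\hat z-z^*|\le C(\delta+1/N)$. ∎

## References

BERAN, R. and P. HALL (1992) "Estimating Coefficient Distributions in Random Coefficient Regressions," *Annals of Statistics*, 20.

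CHERNOZHUKOV, V., I. FERNÁNDEZ-VAL and A. GALICHON (2010) "Quantile and Probability Curves without Crossing," *Econometrica*, 78.

DELAIGLE, A. and A. MEISTER (2008) "Density Estimation with Heteroscedastic Error," *Bernoulli*, 14, 562–579.

GAILLAC, C. and E. GAUTIER (2022) "Adaptive Estimation in the Linear Random Coefficients Model When Regressors Have Limited Variation," *Bernoulli*, 28.

HOLZMANN, H. and A. MEISTER (2020) "Rate-Optimal Nonparametric Estimation for Random Coefficient Regression Models," *Bernoulli*, 26.

KHAN, S. and E. TAMER (2010) "Irregular Identification, Support Conditions, and Inverse Weight Estimation," *Econometrica*, 78.

LEWBEL, A. and K. PENDAKUR (2017) "Unobserved Preference Heterogeneity in Demand Using Generalized Random Coefficients," *Journal of Political Economy*, 125.

LINTON, O. and J.P. NIELSEN (1995) "A Kernel Method of Estimating Structured Nonparametric Regression Based on Marginal Integration," *Biometrika*, 82.

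MATZKIN, R.L. (2001) "Nonparametric Estimation of Nonadditive Random Functions," Documento de Trabajo 38, Universidad de San Andrés. Revised version in *Econometrica*, 71 (2003). Section and theorem numbers refer to the working paper.

NEUMANN, M.H. (1997) "On the Effect of Estimating the Error Density in Nonparametric Deconvolution," *Journal of Nonparametric Statistics*, 7.

ROBINS, J.M., A. ROTNITZKY and L.P. ZHAO (1994) "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed," *Journal of the American Statistical Association*, 89.

SMOLYAK, S.A. (1963) "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions," *Soviet Mathematics Doklady*, 4.

STONE, C.J. (1985) "Additive Regression and Other Nonparametric Models," *Annals of Statistics*, 13.

TSYBAKOV, A.B. (2009) *Introduction to Nonparametric Estimation*, Springer.

WHITNEY, H. (1943) "Differentiable Even Functions," *Duke Mathematical Journal*, 10.
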